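\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Node-by-Node Proof of the Fluctuation Theorem on Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Ito--Sagawa fluctuation theorem for a system whose states form a chain in a Bayesian network and obey the detailed fluctuation theorem. Each term in the exponent modifies a single conditional probability: the heat reverses an edge, the transfer entropy cuts edges, and the boundary terms move the start of the chain to its end. The result is again a Bayesian network, and the theorem says that its total probability is one. No closed form of the informational term is needed. The equality holds exactly under a support condition that is tacit in the original statement. The generalized second law holds without that condition whenever its averages are finite.
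\end{abstract}

\maketitle

\textit{Introduction.}---The entropy production $\sigma$ of a small system fluctuates, and can be negative on a single trajectory. The second law,
\begin{equation}
\langle\sigma\rangle\geq0,
\end{equation}
is a consequence of the integral fluctuation theorem (IFT) $\langle e^{-\sigma}\rangle=1$~\cite{Jarzynski,Crooks,Seifert}.

When the system is measured and controlled, both relations acquire informational terms~\cite{SU,HV,SU2}. Ito and Sagawa~\cite{IS} found these terms for a system embedded in an arbitrary Bayesian network (BN). Their IFT yields
\begin{equation}
\langle\sigma\rangle\geq\langle\Theta\rangle,
\end{equation}
where $\Theta$ combines initial correlations, final correlations and transfer entropies. They first bring $\Theta$ into a closed form, using two auxiliary theorems on BNs, and then cancel this form against $\sigma$ and the path probability.

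That is the only derivation of the full statement known to us (see also the review~\cite{Review}). Short derivations of related results exist for two coupled Markov processes~\cite{HBS,CS,EE}. Wolpert~\cite{Wolpert} treats BNs, but with a different entropy production and different informational terms.

In this Letter, we show that $\Theta$ never has to be evaluated. We multiply each term of $e^{-\sigma+\Theta}$ into the conditional probability of the node to which it belongs, and each product is at once another conditional probability. The proof consists of three such identities and the observation that the new graph has no cycle. It covers all networks considered in Ref.~\cite{IS}, including those with delays, and gives the IFT under a support condition that is also necessary.

Several ideas used here are due to others. A reference process that draws a measurement record and then runs the system backward without feedback appears in Refs.~\cite{SU,HV}, and its network version is the summand in the last step of Ref.~\cite{IS}. Replacing individual factors of a BN is Pearl's notion of intervention~\cite{Pearl}. Crooks and Still~\cite{CS} applied interventions and reversed arrows to the thermodynamics of two coupled chains. Our contribution is the matching of terms to nodes, which removes the global calculation from the general proof.

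\textit{Bayesian networks.}---We keep the notation of Ref.~\cite{IS}. A BN is a finite list of random variables $\cA=\{a_1,\dots,a_{N_\cA}\}$, with sets of parents $\pa(a_j)\subseteq\{a_1,\dots,a_{j-1}\}$, such that
\begin{equation}
p(a_1,\dots,a_j)=p(a_j|\pa(a_j))\,p(a_1,\dots,a_{j-1}).
\label{markov}
\end{equation}
Iterating this relation gives
\begin{equation}
p(\cA)=\prod_j p(a_j|\pa(a_j)).
\label{product}
\end{equation}
Averages $\langle\cdots\rangle$ are taken with $p(\cA)$. We write sums throughout; continuous variables with densities are treated in the same way (Supplement A).

The system of interest is a chain $X=\{x_1,\dots,x_N\}\subseteq\cA$, meaning that the edges within $X$ are exactly $x_k\to x_{k+1}$. Edges that involve other nodes are unrestricted. Define $J$ by $a_J=x_N$. Let $\cC=\{c_1,\dots,c_{N'}\}$ list, in their given order, the nodes that precede $x_N$ and lie outside $X$. We put
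\begin{align*}
\cC_{l-1}&=\{c_1,\dots,c_{l-1}\},\\
\pa_X(c_l)&=\pa(c_l)\cap X,\\
\cB^{k+1}&=\pa(x_{k+1})\setminus\{x_k\}.
\end{align*}
The nodes of $\cB^{k+1}$ precede $x_N$ and lie outside $X$, so $\cB^{k+1}\subseteq\cC$.

\textit{Entropy production and mutual information.}---The entropy production of $X$ is
\begin{equation}
\sigma=\Delta s_X+\sum_{k=1}^{N-1}\Delta s_{\rm bath}^{k+1},
\quad
\Delta s_X=\ln\frac{p(x_1)}{p(x_N)}.
\end{equation}
As in Ref.~\cite{IS}, the entropy given to the baths in one step is assumed to obey the detailed fluctuation theorem
\begin{equation}
\Delta s_{\rm bath}^{k+1}
=\ln\frac{p(x_{k+1}|x_k,\cB^{k+1})}{p_B(x_k|x_{k+1},\cB^{k+1})},
\label{dft}
\end{equation}
where the backward transition probability $p_B$ is normalized in $x_k$.

The stochastic mutual information of $U$ and $V$ given $W$ is $I(U:V|W)=\ln[p(U|V,W)/p(U|W)]$, with $W$ omitted when empty. We read this definition as a rule for deleting a condition:
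\begin{equation}
p(U|V,W)\,e^{-I(U:V|W)}=p(U|W).
\label{rule}
\end{equation}

\textit{Main result.}---The informational term of Ito and Sagawa is
\begin{align}
\Theta&=I_{\rm fin}-I_{\rm ini}-\sum_{l=1}^{N'}I_{\rm tr}^l,\\
I_{\rm fin}&=I(x_N:\cC),\\
I_{\rm ini}&=I(x_1:\pa(x_1)),\\
I_{\rm tr}^l&=I(c_l:\pa_X(c_l)|\cC_{l-1}),
\end{align}
where $I_{\rm tr}^l$ is the transfer entropy~\cite{Schreiber} from $X$ to $c_l$.

One hypothesis is left tacit in Ref.~\cite{IS}. To state it, set
\begin{align}
q(\cA)={}&p(x_N|\cC)\prod_{k=1}^{N-1}p_B(x_k|x_{k+1},\cB^{k+1})
\nonumber\\
&\times\prod_{l=1}^{N'}p(c_l|\cC_{l-1})\prod_{j>J}p(a_j|\pa(a_j)).
\label{q}
\end{align}
The \textit{support condition} is that $q(\cA)=0$ wherever $p(\cA)=0$. It is automatic when every trajectory has positive probability.

\textbf{Theorem (Ito--Sagawa).}
\textit{Let $X$ be a chain in a BN, and assume Eq.~(\ref{dft}). If the support condition holds, then}
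\begin{equation}
\langle\exp[-\sigma+\Theta]\rangle=1.
\label{ift}
\end{equation}
\textit{If it fails, the left-hand side is less than $1$. In either case,}
\begin{equation}
\langle\sigma\rangle\geq\langle I_{\rm fin}\rangle-\langle I_{\rm ini}\rangle
-\sum_{l=1}^{N'}\langle I_{\rm tr}^l\rangle,
\label{law}
\end{equation}
\textit{provided that these averages are finite.}

Three examples show the mechanism before we give the proof. In each, all trajectories have positive probability or density.

\textit{Example 1.}---For a single step $x_1\to x_2$ we have $\Theta=0$. The factor $e^{-\Delta s_X}$ turns $p(x_1)$ into $p(x_2)$, and the heat factor turns $p(x_2|x_1)$ into $p_B(x_1|x_2)$. The weighted distribution is the BN $x_2\to x_1$. Its total probability is $1$, which is the ordinary IFT.

\textit{Example 2.}---Add a memory $m$ that measures $x_1$ and controls the step, so that $p(\cA)=p(x_1)p(m|x_1)p(x_2|x_1,m)$. Weighting by $e^{-\sigma+I_{\rm fin}}$ gives
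\begin{equation}
p(x_2|m)\,p(m|x_1)\,p_B(x_1|x_2,m).
\end{equation}
This product contains the cycle $x_1\to m\to x_2\to x_1$ and need not sum to $1$; compare the efficacy parameter of Refs.~\cite{SU,EE}. The remaining weight $e^{-I(m:x_1)}$ turns $p(m|x_1)$ into $p(m)$. Thus the role of the transfer entropy is to cut the cycle that time reversal creates.

\textit{Example 3.}---Take two interacting Brownian particles in discrete time, with independent initial positions and nodes ordered as $x_1,y_1,x_2,y_2,\dots$. For $2\leq l<N$, the transfer entropy turns $p(y_l|x_{l-1},y_{l-1})$ into $p(y_l|y_1,\dots,y_{l-1})$. In the weighted network, $y_1,\dots,y_{N-1}$ are generated without reference to $X$. The particle $X$ then runs backward with this path as its protocol.

\textit{Derivation of the main result.}---On every trajectory with $p(\cA)>0$, we have
\begin{align}
p(x_{k+1}|\pa(x_{k+1}))\,e^{-\Delta s_{\rm bath}^{k+1}}
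&=p_B(x_k|x_{k+1},\cB^{k+1}),
\label{flip}\\
p(x_1|\pa(x_1))\,e^{-I_{\rm ini}-\Delta s_X+I_{\rm fin}}
&=p(x_N|\cC),
\label{move}\\
p(c_l|\pa(c_l))\,e^{-I_{\rm tr}^l}
&=p(c_l|\cC_{l-1}).
\label{cut}
\end{align}
Equation~(\ref{flip}) restates Eq.~(\ref{dft}). In Eq.~(\ref{move}), the three terms of the exponent produce in turn $p(x_1)$, $p(x_N)$ and $p(x_N|\cC)$. For Eq.~(\ref{cut}), sum Eq.~(\ref{markov}) with $a_j=c_l$ over the earlier states of $X$ that are not parents of $c_l$. This gives $p(c_l|\pa(c_l))=p(c_l|\pa_X(c_l),\cC_{l-1})$, so rule~(\ref{rule}) applies.

The left-hand sides contain each term of $-\sigma+\Theta$ once, and each factor of Eq.~(\ref{product}) with $j\leq J$ once. Hence $p(\cA)e^{-\sigma+\Theta}=q(\cA)$. Now list the nodes as
\begin{equation}
c_1,\dots,c_{N'},\ x_N,\dots,x_1,\ a_{J+1},\dots,a_{N_\cA}.
\label{order}
\end{equation}
Each node has one normalized factor in $q$, and since $\cB^{k+1}\subseteq\cC$, that factor is conditioned only on nodes to its left. Summing from right to left gives $\sum_\cA q(\cA)=1$. Therefore
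\begin{equation}
\langle e^{-\sigma+\Theta}\rangle=\sum_{\cA:\,p(\cA)>0}q(\cA)\leq1,
\label{mass}
\end{equation}
with equality exactly under the support condition. Averaging $\sigma-\Theta\geq1-e^{-\sigma+\Theta}$ gives inequality~(\ref{law}). $\Box$

\textit{Conclusion.}---Under the support condition, the weight $e^{-\sigma+\Theta}$ rewires one BN into another, one node at a time. The Ito--Sagawa equality expresses the normalization of the new network. This also accounts for the form of $\Theta$. Once the chain is reversed, any directed cycle must use an edge from $X$ to $\cC$, and these are the edges that the transfer entropies remove.

\widetext
\appendix
\section{SUPPLEMENTARY INFORMATION}

\section{A: Vanishing probabilities and continuous variables}
A conditional probability whose condition has probability zero may be assigned any normalized value. The proof works for every such choice, so by Eq.~(\ref{mass}) the support condition does not depend on the choice. If $p(\cA)>0$, every marginal of $p$ is positive on that trajectory, so all divisions by forward probabilities are legitimate. If $p_B$ vanishes there, then $\Delta s_{\rm bath}^{k+1}=+\infty$, and Eq.~(\ref{flip}) holds with $e^{-\infty}=0$.

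The support condition cannot be omitted, even for a Markov chain. Let $\cA=\{x_1,x_2\}$ consist of two bits, with $x_1=0$ surely and $p(x_2|x_1)=p_B(x_1|x_2)=1/2$. Then $\sigma=\ln2$ and $\Theta=0$, so $\langle e^{-\sigma+\Theta}\rangle=1/2$. A deficit of this kind is known as absolute irreversibility~\cite{MFU}. Reference~\cite{IS} uses the condition when it cancels $p(X,\cC)$ and then sums over all trajectories. Since the condition is necessary, the theorem above covers every case in which Eq.~(\ref{ift}) is true.

For continuous or mixed variables, $p$ and $p_B$ are densities with respect to fixed $\sigma$-finite measures on the state spaces. Sums become integrals, and pointwise statements, including the support condition, are understood almost everywhere. The marginal densities are positive and finite almost everywhere on the set $p(\cA)>0$. The iterated integrals in the proof have nonnegative integrands, so Tonelli's theorem permits the stated order of integration.

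\section{B: Comparison with the original derivation}
The derivation in Ref.~\cite{IS} has five steps.
\begin{enumerate}
\item It collects $\Theta$ into one logarithm and cancels $\prod_l p(c_l|\cC_{l-1})$ against the factor $p(\cC)$ in $I_{\rm fin}$.
\item It reduces the conditioning of $c_l$ to its parents, by a general consistency theorem (Theorem 2 there).
\item It factorizes the marginal $p(X,\cC)$ (Theorem 1 there), in order to exchange the conditional probabilities of $\cC$ for those of $X$.
\item It splits $p(\cA)$ into $p(X,\cC)$ and a conditional distribution of the later nodes, and cancels the closed form of $\Theta$ against $p(X,\cC)$ and $\sigma$.
\item It sums the remaining product.
\end{enumerate}
Here, steps 1, 3 and 4 are replaced by multiplying Eqs.~(\ref{flip})--(\ref{cut}). Neither $p(\cC)$ nor $p(X,\cC)$ is formed, and nothing is canceled between factors of different nodes. What is needed of step 2 is obtained by one summation of Eq.~(\ref{markov}). Step 5 is common to both proofs. So is the distribution $q$, which the statement itself determines as $p\,e^{-\sigma+\Theta}$. The original proof is already short, and the saving lies in how this distribution is reached.

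One can check that the cancellation in step 1 is not used implicitly, because the present proof still works where that cancellation fails. Choose sets $\cS_l$ with $\pa(c_l)\setminus X\subseteq\cS_l\subseteq\cC_{l-1}$, and replace $\cC_{l-1}$ by $\cS_l$ in $I_{\rm tr}^l$ and in $q$. Summing Eq.~(\ref{markov}) over the earlier nodes outside $\pa_X(c_l)\cup\cS_l$ gives Eq.~(\ref{cut}) with right-hand side $p(c_l|\cS_l)$. Equations~(\ref{flip}) and (\ref{move}) and the order~(\ref{order}) are unaffected. Under the support condition for the modified $q$, we therefore obtain
\begin{equation}
\left\langle\exp\left[-\sigma+I_{\rm fin}-I_{\rm ini}
-\sum_{l=1}^{N'}I(c_l:\pa_X(c_l)|\cS_l)\right]\right\rangle=1,
\end{equation}
although in general $\prod_l p(c_l|\cS_l)\neq p(\cC)$. In Example 3, the choice $\cS_l=\{y_{l-1}\}$ for $l\geq2$ gives the one-step transfer entropy $I(y_l:x_{l-1}|y_{l-1})$. The corresponding bound on average rates is known for stationary bipartite systems~\cite{HBS}.

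\end{document}
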